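# A Short Complexity Proof for Barrier Decomposition Methods in Spin Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Alzalg's iteration bounds for two-stage stochastic second-order cone programming in spin factors. Suppose that there are $r_1$ first-stage cones and $K$ scenarios with $r_2$ cones each, that the scenario problems are solved exactly, and that the starting point is close to the central path. Then the barrier parameter is reduced from $\mu^0$ to $\epsilon$ in $O(\sqrt{r_1+Kr_2}\,\ln(\mu^0/\epsilon))$ first-stage Newton steps by the short-step method. The damped long-step method with a fixed reduction factor needs $O((r_1+Kr_2)\ln(\mu^0/\epsilon))$ steps. The constants do not depend on the underlying Hilbert spaces. The proof rests on a rescaling and two elementary inequalities for the logarithm, and it uses no self-concordance theory. As a by-product, we recover the self-concordant family property, with two of its parameters corrected by a factor $\sqrt2$.

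**Keywords** Spin factors · Second-order cone programming · Stochastic programming · Interior-point methods · Partial minimization

**Mathematics Subject Classification** 17C65 · 90C15 · 90C25 · 90C48 · 90C51

## 1 Introduction

Control problems in continuous time lead to conic programs whose variables lie in a Hilbert space [1, 2], and uncertain data add a second stage to these programs. This paper concerns the number of Newton steps that a logarithmic-barrier decomposition method takes on such a program.

The *spin factor* over a real Hilbert space $\mathcal H$ is $\mathbb R\times\mathcal H$, with inner product $x\bullet y=x_0y_0+\langle\bar x,\bar y\rangle_{\mathcal H}$. Its *second-order cone* consists of the elements $x=(x_0,\bar x)$ with $x_0\ge\|\bar x\|_{\mathcal H}$. In a product of spin factors, $x\succeq0$ means that every block lies in its cone, and $x\succ0$ that every block lies in the interior. Let $\mathcal S$ and $\hat{\mathcal S}$ be products of $r_1\geq1$ and $r_2\geq1$ spin factors. The two-stage problem with $K$ scenarios is

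$$
\begin{array}{ll}
\min & c\bullet x+\sum_{k=1}^K d^{(k)}\bullet y^{(k)}\\
\text{s.t.} & \mathcal Ax=b,\quad x\in\mathcal G,\quad x\succeq0,\\
& \mathcal T^{(k)}x+\mathcal W^{(k)}y^{(k)}=b^{(k)},\quad y^{(k)}\in\hat{\mathcal G},\quad y^{(k)}\succeq0,\quad k=1,\dots,K.
\end{array}\tag{1}
$$

Here $\mathcal G\subseteq\mathcal S$ and $\hat{\mathcal G}\subseteq\hat{\mathcal S}$ are closed subspaces, and $\mathcal A,\mathcal T^{(k)},\mathcal W^{(k)}$ are bounded linear maps into finite-dimensional spaces.

We recall the earlier work in order of appearance. In 2001, Zhao [3] analyzed the barrier decomposition method for stochastic linear programs. In 2007, Mehrotra and Özevin [4] treated semidefinite programs, and Chen and Mehrotra [5] treated convex programs with self-concordant barriers. In 2014, the analysis was carried to second-order cones [6] and symmetric cones [7]. Alzalg [8] then obtained the bounds for Problem (1).

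All these works show that the barrier recourse functions form a self-concordant family in the sense of Nesterov and Nemirovskii [9]. In [8], this means differentiating the scenario optimality conditions, bounding a third derivative and two mixed derivatives, and importing the theory of Newton's method for such families. The long-step bound needs further estimates for derivatives in the barrier parameter. The theorem that partial minimization preserves self-concordance [10, 11] can replace the third-derivative bound, but it leaves the other steps in place.

Our proof omits all of these steps. We measure progress by the gap between the barrier objective and its infimum. Solving the scenario problems again can only decrease this gap, so we never need to estimate how their solutions move. Every bound follows by inserting one explicit trial point into the extensive form (1). Theorems 1 and 2 below are the complexity results of [8, Theorems 3 and 4], with the same algorithms and parameters and with explicit constants. From outside we use only basic Hilbert space theory and the open mapping and implicit function theorems.

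The ingredients have precedents. The bounds $\psi(\pm t)$ used below are Nesterov's functions $\omega$ and $\omega_*$, and Lemma 4(i) is the classical damped Newton estimate [9, 11]. The dual estimate supplied by a primal Newton step, and the cancellation in Lemma 4(ii), are those of Roos and Vial [12] for linear programming. Bounding the gap by duality after a change of parameter is the textbook argument for the undecomposed barrier method [13, Section 11.5]. DeMiguel and Nogales [14] related decomposition steps to Newton steps for the undecomposed problem in order to study local convergence. Our contribution is to combine these ideas into a direct global analysis of the decomposition method.

Section 2 proves the inequalities, and Section 3 formulates the barrier problem. Section 4 identifies the Newton direction. Section 5 states the algorithm, and Section 6 proves the complexity theorems. The remaining material is not needed for those theorems: Section 7 derives self-concordance, Section 8 gives an example concerning its parameters, and Section 9 concludes.

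## 2 Algebraic structure

This section contains all that the complexity proof needs to know about the cones.

Let $\mathcal V$ be a product of $r$ spin factors, and put $\nu:=2r$. Each block of $v\in\mathcal V$ has two *eigenvalues* $\lambda_\pm=v_0\pm\|\bar v\|_{\mathcal H}$. We list all of them as $\lambda_1(v),\dots,\lambda_\nu(v)$ and denote their product by $\det v$. The element $e$ has all blocks equal to $(1,0)$. We give $\mathcal V$ the inner product $\langle u,v\rangle:=2\,u\bullet v$ and the associated norm, so that

$$
\langle e,v\rangle=\sum_j\lambda_j(v),\qquad \|v\|^2=\sum_j\lambda_j(v)^2,\qquad \|e\|^2=\nu .
$$

The eigenvalues of $e+tv$ are the numbers $1+t\lambda_j(v)$. Define $\psi(t):=t-\ln(1+t)$ for $t>-1$, and

$$
\Psi(v):=\sum_j\psi(\lambda_j(v))=\langle e,v\rangle-\ln\det(e+v)\qquad\text{for } e+v\succ0 .
$$

Both functions are $+\infty$ elsewhere. The function $\psi$ is nonnegative, decreases on $(-1,0]$, and increases on $[0,\infty)$.

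**Lemma 1** *Let $a,u,v\in\mathcal V$ with $u\succ0$.*

*(i) $\psi(\|v\|)\le\Psi(v)\le\psi(-\|v\|)$.*

*(ii) $\langle a,v\rangle+\Psi(v)\ge-\Psi(a)$.*

*(iii) There is a blockwise linear isomorphism $Q$ of $\mathcal V$ that maps the open cone onto itself and satisfies $Qe=u$ and $\det Qz=\det u\,\det z$ for all $z\in\mathcal V$.*

**Proof** (i) The function $\psi(t)/t^2=\int_0^1 s(1+st)^{-1}ds$ decreases on $(-1,\infty)$, and $|\lambda_j(v)|\le\|v\|$. Compare its value at $\lambda_j(v)$ with its values at $\pm\|v\|$, multiply by $\lambda_j(v)^2$, and sum over $j$. The cases in which $v=0$ or the larger side is infinite are trivial.

(ii) In one block, the Cauchy–Schwarz inequality gives

$$
\langle a,v\rangle\ge 2\big(a_0v_0-\|\bar a\|_{\mathcal H}\|\bar v\|_{\mathcal H}\big)=\lambda_+(a)\lambda_-(v)+\lambda_-(a)\lambda_+(v).\tag{2}
$$

It remains to note that $st+\psi(s)+\psi(t)=\psi(s+t+st)\ge0$ for $s,t>-1$.

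(iii) Consider one block. If $\mathcal H=\{0\}$, multiply by $u_0$. Otherwise, choose a unit vector $n$ with $\bar u=\|\bar u\|_{\mathcal H}\,n$, and write $z=\big(\frac{s+t}2,\frac{s-t}2n+w\big)$ with $w\perp n$. Then $\det z=st-\|w\|_{\mathcal H}^2$, and $z\succ0$ exactly when $s$, $t$ and $\det z$ are positive. In the coordinates $(s,t,w)$ we have $e=(1,1,0)$ and $u=(\lambda_+,\lambda_-,0)$. Take $Q(s,t,w):=(\lambda_+s,\lambda_-t,\sqrt{\lambda_+\lambda_-}\,w)$. ∎

By (i), $\Psi(v)=\frac12\|v\|^2+O(\|v\|^3)$. By (iii), the Hessian of the smooth function $-\ln\det$ at $u\succ 0$ is therefore the coercive form $\|Q^{-1}\cdot\|^2$. In particular, $-\ln\det$ is strictly convex on the open cone.

## 3 Formulation

We now write the barrier problem as a partial minimization and state our only assumption.

Let $\mathcal V:=\mathcal S\times\hat{\mathcal S}^K$, so that

$$
r=r_1+Kr_2,\qquad \nu=2(r_1+Kr_2).
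$$

For $u=(x,y^{(1)},\dots,y^{(K)})$, put $\pi u:=x$ and let $\ell(u)$ be the objective of (1). Let $\mathcal U$ be the closed affine subspace defined by the nonconic constraints of (1), and let $\mathcal L$ be the parallel linear subspace. The space of first-stage directions is

$$
\mathcal X:=\pi\mathcal L=\{\xi\in\mathcal G:\ \mathcal A\xi=0,\ \ \mathcal T^{(k)}\xi\in\mathcal W^{(k)}\hat{\mathcal G}\ \text{ for all }k\}.
$$

It is closed, because each $\mathcal W^{(k)}\hat{\mathcal G}$ is finite-dimensional. By the open mapping theorem, the convex set $\mathcal F_0:=\{\pi u: u\in\mathcal U,\ u\succ0\}$ is open in $\pi\mathcal U$. Derivatives in $x$ are taken along $\mathcal X$.

For $\mu>0$, define $f_\mu(u):=\ell(u)/\mu-\ln\det u$ when $u\in\mathcal U$ and $u\succ0$, and $f_\mu(u):=+\infty$ otherwise. The *composite barrier function* of [8] is

$$
\eta(\mu,x):=\mu\inf\{f_\mu(u):\pi u=x\}.\tag{3}
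$$

It equals $+\infty$ outside $\mathcal F_0$. For fixed $x$, the minimization in (3) splits into $K$ independent *scenario problems*.

**Assumption 1** *The infimum in (3) is attained at the starting pair $(\mu^0,x^0)$, where $\mu^0>0$ and $x^0\in\mathcal F_0$.*

This is implicit in the complexity theorems of [8], since the algorithm begins by solving these scenario problems. It holds throughout the paper, and we need no other rank or feasibility condition.

## 4 Fréchet derivatives

In this section, we rescale the problem around a scenario solution and read off the first two derivatives of $\eta$.

Suppose that $u$ attains the infimum in (3) at $(\mu,x)$, and take $Q$ from Lemma 1(iii). Put

$$
\mathcal M:=Q^{-1}\mathcal L,\qquad \mathcal M_0:=\mathcal M\cap\ker(\pi Q),\qquad \mathcal N:=\mathcal M\cap\mathcal M_0^\perp .
$$

The restriction $J$ of $\pi Q$ to $\mathcal N$ is a bounded bijection onto $\mathcal X$, and hence an isomorphism. The points of $\mathcal U$ with first stage $x+Jh$ are the points $u+Q(h+w)$ with $w\in\mathcal M_0$.

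By the Riesz theorem, there is $p\in\mathcal M$ with $\ell(Qv)=\mu\langle e-p,v\rangle$ for all $v\in\mathcal M$. For $\tau>-1$, put

$$
\mu_\tau:=\mu/(1+\tau),\qquad a_\tau:=(1+\tau)(e-p)-e .
$$

Since $\det(u+Qv)=\det u\,\det(e+v)$, we obtain the identity on which the proof rests:

$$
f_{\mu_\tau}(u+Qv)=f_{\mu_\tau}(u)+\langle a_\tau,v\rangle+\Psi(v)\qquad(v\in\mathcal M).\tag{4}
$$

For $\tau=0$ we have $a_0=-p$, and $v=0$ minimizes (4) over $\mathcal M_0$. As $\Psi(v)=O(\|v\|^2)$, this forces $p\perp\mathcal M_0$. Thus $p\in\mathcal N$.

**Lemma 2** *For every $\mu>0$ and $x\in\mathcal F_0$, the infimum in (3) is attained at a unique point $u(\mu,x)$. This point and $\eta(\mu,x)$ are smooth functions of $(\mu,x)$.*

**Proof** Use (4) at $(\mu^0,x^0)$. On $h+\mathcal M_0$ the term $\langle p,v\rangle$ is constant. Up to a constant, the function to be minimized is therefore $\sum_j[\tau\lambda_j(v)+\psi(\lambda_j(v))]$. Since $\tau>-1$, the function $\tau t+\psi(t)$ tends to $+\infty$ at both ends of $(-1,\infty)$. The sublevel sets are thus bounded, closed and convex, hence weakly compact, and a minimizer exists. It is unique by strict convexity. The Hessian along $\mathcal M_0$ is coercive, so the implicit function theorem, applied to the stationarity condition, gives smoothness. ∎

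The construction above is now available at every pair $(\mu,x)$. The *Newton direction* $\Delta x$ is the minimizer over $\xi\in\mathcal X$ of $\mathcal D_x\eta(\xi)+\frac12\mathcal D^2_{xx}\eta(\xi,\xi)$. The *Newton decrement* is

$$
\delta(\mu,x):=\big(\mathcal D^2_{xx}\eta(\Delta x,\Delta x)/\mu\big)^{1/2}.
$$

**Lemma 3** *Let $\mu>0$ and $x\in\mathcal F_0$. For all $h\in\mathcal N$,*

$$
\psi(\|h\|)\le\frac{\eta(\mu,x+Jh)-\eta(\mu,x)}{\mu}+\langle p,h\rangle\le\Psi(h)\le\psi(-\|h\|).\tag{5}
$$

*Moreover, $\mathcal D^2_{xx}\eta(Jh,Jh)=\mu\|h\|^2$, $\ \Delta x=Jp$, and $\delta(\mu,x)=\|p\|$.*

**Proof** By (4) and $p\perp\mathcal M_0$, the second member of (5) equals $\inf_{w\in\mathcal M_0}\Psi(h+w)$. The choice $w=0$ and Lemma 1(i) give the upper bounds. The lower bound follows from Lemma 1(i) and $\|h+w\|\ge\|h\|$.

Both ends of (5) equal $\frac12\|h\|^2+O(\|h\|^3)$. Hence the quadratic Taylor model of $\eta/\mu$ is $-\langle p,h\rangle+\frac12\|h\|^2$ plus a constant, and its minimizer is $h=p$. ∎

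## 5 Algorithms

The method is Algorithm 6.1 of [8], which we restate in our notation.

**Algorithm 5.1** Barrier decomposition for Problem (1)

```
input: μ⁰, x⁰, a tolerance 0 < ε ≤ μ⁰, and γ, β in (0,1)
x := x⁰,  μ := μ⁰
while μ ≥ ε
    solve the scenario problems at (μ, x); compute Δx and δ
    while δ > β
        x := x + θ Δx
        solve the scenario problems at (μ, x); compute Δx and δ
    end while
    μ := γ μ
end while
```

The *short-step* version takes $\theta=1$ and $\gamma$ close to $1$. The *long-step* version allows any fixed $\gamma$ and takes the damped step $\theta=1/(1+\delta)$.

In [8], the second-stage variables are also scaled before $\Delta x$ is computed. Such a scaling changes $\eta$ by a term independent of $x$. It affects neither $\Delta x$ nor $\delta$, so our analysis covers every choice of it.

## 6 Complexity

We analyze both versions through the gap

$$
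g(\mu,x):=\frac{\eta(\mu,x)}{\mu}-\inf f_\mu\ \ge 0 .
$$

The following lemma describes its behavior under the three operations of the algorithm.

**Lemma 4** *Let $\mu>0$, $x\in\mathcal F_0$ and $\delta:=\delta(\mu,x)$.*

*(i) The point $x^+:=x+\Delta x/(1+\delta)$ lies in $\mathcal F_0$, and $g(\mu,x^+)\le g(\mu,x)-\psi(\delta)$. In particular, $\psi(\delta)\le g(\mu,x)$.*

*(ii) If $\delta<1$, then $x+\Delta x\in\mathcal F_0$ and $g(\mu,x+\Delta x)\le\psi(-\delta^2)$.*

*(iii) If $\delta<1$ and $\tau\ge0$, then $g(\mu_\tau,x)\le\psi(-\delta)+\tau\sqrt\nu\,\delta+\nu\psi(\tau)$.*

**Proof** (i) Take $h=p/(1+\delta)$ in (5). The change in $\eta/\mu$ is at most

$$
-\frac{\delta^2}{1+\delta}+\psi\Big(-\frac{\delta}{1+\delta}\Big)=-\psi(\delta).
$$

This bound is finite, so $x^+\in\mathcal F_0$.

For the other two parts, observe that (4) and Lemma 1(ii) give

$$
\inf f_{\mu_\tau}\ge f_{\mu_\tau}(u)-\Psi(a_\tau).\tag{6}
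$$

(ii) Combine (5) for $h=p$ with (6) for $\tau=0$. This yields

$$
g(\mu,x+\Delta x)\le\Psi(p)+\Psi(-p)-\|p\|^2=\sum_j\psi\big(-\lambda_j(p)^2\big)\le\psi(-\delta^2).
$$

The equality is the identity $\psi(t)+\psi(-t)-t^2=\psi(-t^2)$. The last inequality holds because $\psi(-s)/s$ increases on $(0,1)$ and $\sum_j\lambda_j(p)^2=\delta^2$.

(iii) The old point $u$ remains feasible in (3) when $\mu$ changes, so $\eta(\mu_\tau,x)/\mu_\tau\le f_{\mu_\tau}(u)$. By (6) and $e+a_\tau=(1+\tau)(e-p)$,

$$
g(\mu_\tau,x)\le\Psi(a_\tau)=\Psi(-p)-\tau\langle e,p\rangle+\nu\psi(\tau).
$$

Now apply Lemma 1(i) and $|\langle e,p\rangle|\le\sqrt\nu\,\delta$. ∎

Suppose that $\delta(\mu^0,x^0)\le\beta$. Then the first pass of the outer loop takes no Newton step, and there are at most $\ln(\mu^0/\epsilon)/\ln(1/\gamma)$ further passes. Each of them starts from a point whose decrement at the previous parameter $\mu$ is at most $\beta$. With $\tau:=1/\gamma-1$, Lemma 4(iii) shows that it starts with

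$$
g(\gamma\mu,x)\le\Gamma:=\psi(-\beta)+\tau\sqrt\nu\,\beta+\nu\psi(\tau).\tag{7}
$$

Both theorems follow from this bound.

**Theorem 1** *Let $\beta=(2-\sqrt3)/2$, $\theta=1$ and $\gamma=1-\sigma/\sqrt{r_1+Kr_2}$, where $0<\sigma\le0.1$. If $\delta(\mu^0,x^0)\le\beta$, then all iterates lie in $\mathcal F_0$, and each reduction of $\mu$ is followed by at most one Newton step. The total number of Newton steps is at most*

$$
\sigma^{-1}\sqrt{r_1+Kr_2}\,\ln(\mu^0/\epsilon).
$$

**Proof** We have $\beta<0.134$, $\psi(-\beta)<0.01$, and $\tau\sqrt\nu=\sqrt2\,\sigma/\gamma<0.16$. Since $\psi(\tau)\le\tau^2/2$,

$$
\Gamma<0.01+0.16\cdot0.134+\tfrac12(0.16)^2<0.045<\psi(1/3).
$$

By (7) and Lemma 4(i), each pass starts with $\delta<1/3$. If a step is taken, Lemma 4(ii) shows that the new point is in $\mathcal F_0$. By Lemma 4(i) and (ii), its decrement $\delta^+$ satisfies

$$
\psi(\delta^+)\le\psi(-1/9)<0.007<\psi(1/8).
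$$

Thus $\delta^+<1/8<\beta$, and the pass ends. Finally, $\ln(1/\gamma)\ge\sigma/\sqrt{r_1+Kr_2}$. ∎

**Theorem 2** *Fix $\gamma\in(0,1)$ and $\beta\in(0,1)$, for instance $\beta=1/6$, and let $\theta=1/(1+\delta)$. If $\delta(\mu^0,x^0)\le\beta$, then all iterates lie in $\mathcal F_0$, and the total number of Newton steps is at most*

$$
\frac{\Gamma}{\psi(\beta)}\cdot\frac{\ln(\mu^0/\epsilon)}{\ln(1/\gamma)}=O\big((r_1+Kr_2)\ln(\mu^0/\epsilon)\big).
$$

*The implied constant depends only on $\gamma$ and $\beta$.*

**Proof** The gap is nonnegative, and by (7) it is at most $\Gamma$ at the start of a pass. A step is taken only when $\delta>\beta$. By Lemma 4(i), it stays in $\mathcal F_0$ and lowers the gap by at least $\psi(\beta)$. A pass therefore has at most $\Gamma/\psi(\beta)=O(\nu)$ steps. ∎

In both cases, the last point $u$ computed is nearly optimal for (1). If $u+Qv$ is feasible for (1), then $e+v\succeq0$. Also $e-p\succ0$, because $\|p\|<1$. Inequality (2) gives $\langle e-p,e+v\rangle\ge0$, and so

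$$
\ell(u)-\ell(u+Qv)=-\mu\langle e-p,v\rangle\le\mu\langle e-p,e\rangle\le\mu(\nu+\sqrt\nu).
$$

In the last pass, $\mu<\epsilon/\gamma$.

## 7 Self-concordance

The complexity proof is now complete. We show here that the same rescaling also gives the structural results of [8, Theorems 1 and 2], with two corrected parameters.

**Theorem 3** *Let $\mu>0$, $x\in\mathcal F_0$, $\xi\in\mathcal X$, and $H:=\mathcal D^2_{xx}\eta(\xi,\xi)$. Then*

$$
|\mathcal D^3_{xxx}\eta(\xi,\xi,\xi)|\le\frac{2H^{3/2}}{\sqrt\mu},\qquad
|\partial_\mu\mathcal D_x\eta(\xi)|\le\sqrt{\frac{\nu H}{\mu}},\qquad
|\partial_\mu\mathcal D^2_{xx}\eta(\xi,\xi)|\le\frac{\sqrt{2r_2}}{\mu}H .
$$

*Moreover, $\eta(\mu,\cdot)$ tends to $+\infty$ at every boundary point of $\mathcal F_0$ in $\pi\mathcal U$. In the terminology of [8, Definition 2], the family $\{\eta(\mu,\cdot)\}_{\mu>0}$ is thus strongly self-concordant with*

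$$
\alpha_1=\mu,\qquad\alpha_2=\alpha_3=1,\qquad\alpha_4=\frac{\sqrt{2(r_1+Kr_2)}}{\mu},\qquad\alpha_5=\frac{\sqrt{2r_2}}{2\mu}.
$$

**Proof** Write $\xi=Jh$, so that $H=\mu\|h\|^2$. Since $\psi(\pm t)=t^2/2\mp t^3/3+O(t^4)$, comparing the cubic terms in (5) gives the first inequality.

Next, suppose that $x+Jh_n\to x^*$ while $\eta(\mu,x+Jh_n)$ stays bounded above. Write $u(\mu,x+Jh_n)=u+Qv_n$. By (4) and $\langle p,v_n\rangle=\langle p,h_n\rangle$, the values $\Psi(v_n)$ are bounded. By Lemma 1(i), so is the sequence $v_n$. The sublevel sets of $\Psi$ are closed and convex, so a weak cluster point $v\in\mathcal M$ has $\Psi(v)<\infty$. Hence $x^*=\pi(u+Qv)$ lies in the open set $\mathcal F_0$, and it is not a boundary point.

For the mixed derivatives, define $v^2:=(v_0^2+\|\bar v\|_{\mathcal H}^2,\,2v_0\bar v)$ blockwise. Its eigenvalues are the $\lambda_j(v)^2$, and expanding $\Psi$ to third order gives $\nabla\Psi(v)=v-v^2+O(\|v\|^3)$. Let $P$ be the orthogonal projection onto $\mathcal M_0$, and write $u(\mu,x+Jh)=u+Q(h+w)$. By Lemma 2, $w=O(\|h\|)$. The stationarity condition $P\nabla\Psi(h+w)=0$ then gives $w=P(h^2)+O(\|h\|^3)$.

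Differentiating (3) in $\mu$ and using stationarity, we get $\partial_\mu\eta(\mu,\cdot)=-\ln\det u(\mu,\cdot)$. Therefore

$$
\begin{aligned}
\partial_\mu\eta(\mu,x+Jh)&=-\ln\det u-\langle e,h+w\rangle+\Psi(h+w)\\
&=-\ln\det u-\langle e,h\rangle+\tfrac12\langle e-2Pe,h^2\rangle+O(\|h\|^3).
\end{aligned}
$$

It follows that

$$
\partial_\mu\mathcal D_x\eta(\xi)=-\langle e,h\rangle,\qquad\partial_\mu\mathcal D^2_{xx}\eta(\xi,\xi)=\langle e-2Pe,h^2\rangle.\tag{8}
$$

The first expression is at most $\sqrt\nu\|h\|$ in absolute value. For the second, note that $\mathcal M_0$ is a direct sum of subspaces, one in each scenario. So $I-2P$ is the identity on the first stage and an isometry on each scenario. The first stage contributes $\|\pi h\|^2$. Scenario $k$ contributes at most $\sqrt{2r_2}\,\|(h^{(k)})^2\|\le\sqrt{2r_2}\,\|h^{(k)}\|^2$ in absolute value. Summing gives the last inequality. ∎

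## 8 Example

Theorem 2 of [8] states $\alpha_4$ and $\alpha_5$ without the factor $\sqrt2$. This factor comes from the two eigenvalues of each block, and the following example shows that it cannot be dropped from either parameter.

Take $r_1=r_2=K=1$ and $\mathcal G=\hat{\mathcal G}=\mathcal S=\hat{\mathcal S}=\mathbb R\times\mathbb R$, and consider

$$
\min\ 2x_0+2y_0\quad\text{s.t.}\quad\bar x=0,\quad 3y_0-\bar y=3x_0,\quad x\succeq0,\quad y\succeq0 .
$$

At $\mu=1$ and $x=(1,0)$, we have $u=e$ and $Q=I$. In the orthonormal coordinates $(x_0+\bar x,\,x_0-\bar x;\ y_0+\bar y,\,y_0-\bar y)$, the space $\mathcal M_0$ is spanned by $(0,0;2,-1)$. For $\xi=(1,0)$ we find

$$
h=\big(1,1;\tfrac35,\tfrac65\big),\qquad e-2Pe=\big(1,1;\tfrac15,\tfrac75\big),\qquad H=\tfrac{19}5 .
$$

By (8),

$$
|\partial_\mu\mathcal D_x\eta(\xi)|=\tfrac{19}{5}>\sqrt{2H},\qquad \partial_\mu\mathcal D^2_{xx}\eta(\xi,\xi)=\tfrac{511}{125}>H .
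$$

The uncorrected parameters would bound these two quantities by $\sqrt{2H}$ and $H$. Theorem 1 shows that the short-step parameters chosen in [8] are nevertheless valid.

## 9 Conclusions

We have derived the short- and long-step bounds for barrier decomposition in spin factors from the identity (4) and the two inequalities of Lemma 1. The Hilbert spaces enter the estimates only through the number of eigenvalues, which explains why the bounds match the finite-dimensional ones. As in [8], the bounds count first-stage Newton steps, and they assume exact scenario solutions and a well-centered starting point. The cost of solving the scenario problems and the Newton system depends on the application and has not been considered here.

## References

1. L. Faybusovich and J.B. Moore, Infinite-dimensional quadratic optimization: Interior-point methods and control applications, Appl. Math. Optim., 36 (1997), pp. 43–66.

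2. L. Faybusovich and T. Tsuchiya, Primal-dual algorithms and infinite-dimensional Jordan algebras of finite rank, Math. Program. Ser. B, 97 (2003), pp. 471–493.

3. G. Zhao, A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs, Math. Program., 90 (2001), pp. 507–536.

4. S. Mehrotra and M.G. Özevin, Decomposition-based interior point methods for two-stage stochastic semidefinite programming, SIAM J. Optim., 18 (2007), pp. 206–222.

5. M. Chen and S. Mehrotra, Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem, Technical Report 2007-04, Northwestern University, 2007.

6. B. Alzalg, Decomposition-based interior-point methods for stochastic quadratic second-order cone programming, Appl. Math. Comput., 249 (2014), pp. 1–18.

7. B. Alzalg and K.A. Ariyawansa, Logarithmic barrier decomposition-based interior-point methods for stochastic symmetric programming, J. Math. Anal. Appl., 409 (2014), pp. 973–995.

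8. B. Alzalg, Barrier methods based on Jordan–Hilbert algebras for stochastic optimization in spin factors, RAIRO Oper. Res., 58 (2024), pp. 1011–1044. The statements and numbering cited here are those of the preprint version.

9. Yu.E. Nesterov and A.S. Nemirovskii, Interior Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

10. P.R. Chares, Cones and Interior-Point Algorithms for Structured Convex Optimization Involving Powers and Exponentials, Ph.D. thesis, Université catholique de Louvain, 2009.

11. Yu. Nesterov, Lectures on Convex Optimization, 2nd ed., Springer, Cham, 2018, Chapter 5.

12. C. Roos and J.-Ph. Vial, A polynomial method of approximate centers for linear programming, Math. Program., 54 (1992), pp. 295–305.

13. S. Boyd and L. Vandenberghe, Convex Optimization, Cambridge Univ. Press, Cambridge, 2004.

14. V. DeMiguel and F.J. Nogales, On decomposition methods for a class of partially separable nonlinear programs, Math. Oper. Res., 33 (2008), pp. 119–139.
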